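# A SHORT PROOF OF THE CONVERGENCE RATE OF SMOOTHED LASSO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smoothed LASSO applies accelerated gradient descent to a smooth upper bound on the LASSO objective. A theorem of Mukherjee and Seelamantula states that its error after $K$ iterations is $\mathcal O(1/K)$. We give a self-contained proof that uses only Taylor's theorem and convexity. Adding two instances of one elementary inequality compares the last iterate with an arbitrary point, in particular with the LASSO solution. This removes the stage of earlier arguments that accounts for the two objectives having different minimizers. The resulting bound holds for every value of the smoothing parameter. It recovers the original constants, once a missing factor of the regularization parameter is restored, with $K(K+3)$ in place of $K^2$.

***Index Terms*—** LASSO, smoothing, Nesterov acceleration, last-iterate bound.

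## 1. INTRODUCTION

A standard way to estimate a sparse vector from noisy measurements $\mathbf y=\Phi\mathbf x+\mathbf w$ is LASSO regression [1], which minimizes

$$f(\mathbf x)=\tfrac12\|\mathbf y-\Phi\mathbf x\|^2+\lambda\|\mathbf x\|_1,\qquad \mathbf x\in\mathbb R^n .$$

Here $\lambda>0$, and $\|\cdot\|$ is the Euclidean norm. Using an approximation due to Schmidt et al. [2], Mukherjee and Seelamantula [3] replace $f$ by

$$f_\alpha(\mathbf x)=\tfrac12\|\mathbf y-\Phi\mathbf x\|^2+\lambda\sum_{i=1}^n\phi_\alpha(x_i),\qquad \phi_\alpha(s)=\tfrac2\alpha\log(1+e^{\alpha s})-s,$$

where $\alpha>0$, and take $K$ steps of Nesterov's method [4] on $f_\alpha$. Their main theorem states that $f(\mathbf x_K)-f(\mathbf x^*)=\mathcal O(1/K)$, where $\mathbf x^*$ minimizes $f$ and $\alpha$ is chosen proportional to $K$. The strategy of smoothing and then accelerating is due to Nesterov [5], and Beck and Teboulle [6] gave a general framework for it.

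The proof in [3] quotes the $\mathcal O(1/k^2)$ rate of Nesterov's method, of which short proofs are known [7–12]. For the momentum used in [3], however, the standard argument discards a term whose sign is guaranteed only when the comparison point minimizes $f_\alpha$. In general $\mathbf x^*$ does not. A further stage is therefore needed. One can locate the minimizer of $f_\alpha$ uniformly in $\alpha$ [13], or bound the offending terms and carry them along as errors [14]. This stage is missing from [3].

### 1.1. Our contribution

We make the offending terms cancel, so that the further stage disappears. The whole proof is the chain

$$f(\mathbf x_K)\le f_\alpha(\mathbf x_K)\le f_\alpha(\mathbf x^*)+\frac{2LR}{K(K+3)}\le f(\mathbf x^*)+\frac{2LR}{K(K+3)}+\frac{2\lambda n\log2}{\alpha},\tag{1}$$

where $1/L$ is the step size and $R=\|\mathbf x_0-\mathbf x^*\|^2$.

The middle step rests on two classical inequalities. They are used in [8, 9], and they appear side by side in the closest earlier work, by Bauschke et al. [14, Lemma 3.2]. Our contribution is the weighted sum of the two in which the function values telescope exactly. We are not aware of an earlier use of this sum. The simplification concerns the smoothed LASSO theorem: we do not claim to shorten the classical proof of Nesterov's rate relative to a minimizer.

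## 2. CONVERGENCE ANALYSIS OF SMOOTHED LASSO

We prove the two outer inequalities of (1) first, and then the middle one. No result from the references is used.

### 2.1. Properties of the smoothing function

**Proposition 1** *For all $s\in\mathbb R$, we have $0\le\phi_\alpha(s)-|s|\le\frac{2\log2}{\alpha}$ and $0\le\phi_\alpha''(s)\le\frac\alpha2$.*

**Proof:** Write

$$\phi_\alpha(s)=\tfrac2\alpha\log\left(2\cosh\tfrac{\alpha s}2\right)=|s|+\tfrac2\alpha\log\left(1+e^{-\alpha|s|}\right).$$

The last expression gives the first claim. The middle one gives $\phi_\alpha''(s)=\frac{\alpha}{2\cosh^2(\alpha s/2)}$, and hence the second. ∎

### 2.2. Accuracy of the smoothed objective

Let $\sigma$ be the largest singular value of $\Phi$. The Hessian of $f_\alpha$ is $\Phi^T\Phi+\lambda\,\mathrm{diag}(\phi_\alpha''(x_i))$, so applying Proposition 1 to each coordinate gives the following.

**Corollary 1** *On $\mathbb R^n$, we have $f\le f_\alpha\le f+\frac{2\lambda n\log2}{\alpha}$ and $0\preceq\nabla^2f_\alpha\preceq\left(\sigma^2+\frac{\lambda\alpha}2\right)I$.*

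### 2.3. The algorithm and a comparison bound

The method of [3] is Algorithm 1 with $h=f_\alpha$. The point $\mathbf x_{-1}$ is left implicit there, and we use the usual convention.

> **Algorithm 1** Accelerated gradient descent on a $C^2$ function $h$ with $0\preceq\nabla^2h\preceq LI$, where $L>0$.
>
> **1. Initialization:** Choose $\mathbf x_0$ and put $\mathbf x_{-1}=\mathbf x_0$.
>
> **2. Iteration:** For $k=1,\dots,K$, compute
> $$\mathbf w_k=\mathbf x_{k-1}+\tfrac{k-2}{k+1}(\mathbf x_{k-1}-\mathbf x_{k-2}),\qquad \mathbf x_k=\mathbf w_k-\tfrac1L\nabla h(\mathbf w_k).$$
>
> **3. Output:** $\mathbf x_K$.

**Proposition 2** *For every $\mathbf u\in\mathbb R^n$ and every $K\ge1$,*

$$h(\mathbf x_K)-h(\mathbf u)\le\frac{2L\|\mathbf x_0-\mathbf u\|^2}{K(K+3)}.$$

**Proof:** The recursion and the claim are unaffected by moving the origin, adding a constant to $h$, or scaling $h$ and $L$ together. So assume $\mathbf u=\mathbf 0$, $h(\mathbf 0)=0$ and $L=2$. Then $\nabla h(\mathbf w_k)=2(\mathbf w_k-\mathbf x_k)$.

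Taylor's theorem at $\mathbf w_k$ bounds $h(\mathbf x_k)$ from above and $h(\mathbf v)$ from below, for any $\mathbf v$. Subtracting the two bounds gives

$$h(\mathbf x_k)-h(\mathbf v)\le2\langle\mathbf w_k-\mathbf x_k,\mathbf x_k-\mathbf v\rangle+\|\mathbf w_k-\mathbf x_k\|^2=\|\mathbf w_k-\mathbf v\|^2-\|\mathbf x_k-\mathbf v\|^2 .$$

Take $\mathbf v=t\mathbf x_{k-1}$ with $0\le t\le1$. By convexity $h(\mathbf v)\le t\,h(\mathbf x_{k-1})$, so

$$h(\mathbf x_k)+\|\mathbf x_k-t\mathbf x_{k-1}\|^2\le t\,h(\mathbf x_{k-1})+\|\mathbf w_k-t\mathbf x_{k-1}\|^2.\tag{2}$$

Put $\mathbf z_k=(k+1)\mathbf x_k-(k-1)\mathbf x_{k-1}$ and $\mathbf d_k=\mathbf x_k-\mathbf x_{k-1}$. Use (2) with $t=\frac{k-1}{k+1}$, multiplied by $(k+1)^2$, and with $t=1$, multiplied by $k-1$:

$$(k+1)^2h(\mathbf x_k)+\|\mathbf z_k\|^2\le(k^2-1)h(\mathbf x_{k-1})+\|\mathbf z_{k-1}\|^2,\tag{3}$$

$$(k-1)h(\mathbf x_k)+(k-1)\|\mathbf d_k\|^2\le(k-1)h(\mathbf x_{k-1})+(k-2)\|\mathbf d_{k-1}\|^2.\tag{4}$$

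In (3) we used $(k+1)\mathbf w_k-(k-1)\mathbf x_{k-1}=\mathbf z_{k-1}$, which restates the definition of $\mathbf w_k$. In (4) we used $(k-1)\left(\frac{k-2}{k+1}\right)^2\le k-2$ when $k\ge2$, and $\mathbf d_0=\mathbf 0$ when $k=1$.

The left sides of (3) and (4) add up to

$$E_k=k(k+3)h(\mathbf x_k)+\|\mathbf z_k\|^2+(k-1)\|\mathbf d_k\|^2,$$

and the right sides add up to $E_{k-1}$. Hence $K(K+3)h(\mathbf x_K)\le E_K\le E_0=4\|\mathbf x_0\|^2$. ∎

### 2.4. Convergence rate for the LASSO objective

**Theorem 1** *Let $\mathbf x^*$ minimize $f$, let $\mathbf x_0$ be arbitrary, and put $R=\|\mathbf x_0-\mathbf x^*\|^2$. For every $\alpha>0$, every $L$ with $\nabla^2f_\alpha\preceq LI$, and every $K\ge1$, the output of Algorithm 1 on $f_\alpha$ satisfies*

$$f(\mathbf x_K)-f(\mathbf x^*)\le\frac{2LR}{K(K+3)}+\frac{2\lambda n\log2}{\alpha}.\tag{5}$$

*In particular, if $\alpha=cK$ for a fixed $c>0$ and $L=\sigma^2+\frac{\lambda\alpha}{2}$, then*

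$$f(\mathbf x_K)-f(\mathbf x^*)\le\frac{2R\sigma^2}{K^2}+\frac\lambda K\left(cR+\frac{2n\log2}{c}\right)=\mathcal O\left(\frac1K\right).\tag{6}$$

*For $R>0$, the second term is smallest at $c=\sqrt{(2n\log2)/R}$, where it equals $2\lambda\sqrt{2nR\log2}\,/K$.*

**Proof:** The outer inequalities of (1) come from Corollary 1. The middle one is Proposition 2 with $h=f_\alpha$ and $\mathbf u=\mathbf x^*$. This proves (5). The stated value of $L$ is admissible by Corollary 1, and $K(K+3)\ge K^2$ gives (6). The two terms in parentheses have a constant product, so their sum is least when they are equal. ∎

## 3. COMPARATIVE ANALYSIS

### 3.1. Comparison with the original bounds

The bound displayed in [3] for general $\alpha$ is $\frac{2LR}{K^2}+\frac{2n\log2}{\alpha}$. Its last term lacks a factor $\lambda$, and the following example shows that the factor cannot be dropped.

Take $n=1$, $\Phi=1$, $y=5$, $\lambda=10$, $\alpha=1$ and $x_0=x^*=0$. Then $R=0$, $L=6$ and $x_1=\frac56$, so that

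$$f(x_1)-f(x^*)=\tfrac{325}{72}>2\log2 .$$

For $\lambda\le1$, which covers all the experiments in [3], Theorem 1 implies the bounds of [3] as printed. For general $\alpha$ this is immediate from (5). The printed bound is minimized at $c=\sqrt{(2n\log2)/(\lambda R)}$, where the second term of (6) equals $(1+\lambda)\sqrt{2\lambda nR\log2}\,/K$. This is at most the value $2\sqrt{2\lambda nR\log2}\,/K$ stated in [3].

### 3.2. Comparison with earlier proofs

The earlier arguments known to us are of three kinds. Write $\delta=\frac{2\lambda n\log 2}{\alpha}$ and $e_k=f_\alpha(\mathbf x_k)-f_\alpha(\mathbf x^*)$.

(i) **Passing through the smoothed minimizer** [3, 6, 13]: One proves or quotes Nesterov's rate relative to the minimizer $\mathbf x_\alpha^*$ of $f_\alpha$. That rate involves $\|\mathbf x_0-\mathbf x_\alpha^*\|^2$, which depends on $K$ through $\alpha$. In [3] this quantity is replaced by $R$ without justification. A sublevel-set argument, as in [13, Sec. 10.8], repairs the $\mathcal O(1/K)$ claim, but the constant then involves the size of a sublevel set in place of $R$. Our proof never introduces $\mathbf x_\alpha^*$.

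(ii) **Accumulating error terms** [14, Lemma 3.2(iii)]: Summing (3) alone, with $\mathbf u=\mathbf x^*$, gives

$$(K+1)^2e_K+\sum_{k=1}^{K-1}e_k\le2LR .$$

The $e_k$ can be negative. One therefore shows $e_k\ge-\delta$, using Corollary 1 and the optimality of $\mathbf x^*$, and adds up the losses to obtain

$$f(\mathbf x_K)-f(\mathbf x^*)\le\frac{2LR}{(K+1)^2}+\delta+\frac{(K-1)\delta}{(K+1)^2}.$$

This is the shortest route we can assemble from earlier work, and it is close to ours in length. It gives the $\mathcal O(1/K)$ rate. However, the last term must still be estimated, and it cannot in general be absorbed into $2LR/K^2+\delta$, as the case $R=0$, $K\ge2$ shows. In our proof, the substitution $t=1$ in (2) replaces the lower bound, the accumulation and the final estimate. Its cost is one more squared norm in $E_k$.

(iii) **Using a different iteration** [5, 15, 16]: With the FISTA momentum [7], defined through $t_k^2-t_k=t_{k-1}^2$, the function values cancel by construction, and one must then estimate the growth of $t_k$. Boţ and Hendrich [15] analyze smoothing in this way. The schemes of [5, 16] use other update rules. These results concern different iterates from those of Algorithm 1.

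## 4. CONCLUSIONS

We have derived the $\mathcal O(1/K)$ rate of smoothed LASSO, with explicit constants, from one identity for $\phi_\alpha$ and two instances of inequality (2). With the weights $k(k+3)$, the function values telescope whatever their signs. The last iterate can therefore be compared directly with the LASSO solution, with no smoothed minimizer and no accumulated error.
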